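\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ox}{\overline{x}}
\newcommand{\ou}{\overline{u}}
\newcommand{\oee}{\overline{e}}
\newcommand{\eps}{\epsilon}

\title{Maximum Principle for State-Constrained Singular Volterra Integral Equations having Discontinuous States, with Sharp Integrability Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal control of Volterra integral equations with a singular kernel of order $\alpha\in(0,1)$ and a nonsingular kernel, under terminal and inequality state constraints. The controls are $L^p$ functions with values in a separable metric space. The known maximum principle for this problem assumes $p>1/\alpha$, so that all states are continuous. We allow every $p\ge1$, for data that are $C^1$ in the state and generators that are Lipschitz in the state and grow at most linearly in the control. The optimal state may then be discontinuous and unbounded. If the problem involves the terminal state, the integral defining it is required to converge absolutely.

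We first prove a maximum principle with measure multipliers, in which complementary slackness is expressed through limit points of the optimal trajectory. We then obtain exact complementary slackness, read on backward averages of the state, when the constraint functions are convex and the data are H\"older continuous in time of some order $\beta>0$ with $\beta\ge1/p-\alpha$. This holds for all $\alpha$ and $p$ if the equation is affine in the state or the optimal state is bounded, and otherwise whenever $p>1/(2\alpha)$ or $\alpha\ge1/2$. Counterexamples show that three thresholds for exact slackness are sharp: $1/\alpha$ for nonconvex constraints, $1/(2\alpha)$ for nonlinear equations, and $1/p-\alpha$ for the H\"older exponent.
\end{abstract}

\tableofcontents

\section{Introduction}\label{S1}

This paper concerns the minimization of
\begin{equation}\label{cost}
\textbf{(P)}\qquad J(x_0,u)=\int_0^T l(s,x(s),u(s))\dd s+h(x_0,x(T))
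\end{equation}
over the solutions of the state equation
\begin{equation}\label{state}
x(t)=x_0+\int_0^t\frac{f(t,s,x(s),u(s))}{(t-s)^{1-\alpha}}\dd s+\int_0^t g(t,s,x(s),u(s))\dd s,\qquad \alpha\in(0,1),
\end{equation}
that satisfy the state constraints
\begin{equation}\label{constr}
(x_0,x(T))\in F,\qquad G^i(t,x(t))\le0\ \text{ on }[0,T],\quad i=1,\dots,m.
\end{equation}
The controls are $p$-integrable and take values in a separable metric space $U$. Section \ref{S22} gives the precise formulation.

Equation \eqref{state} describes systems with memory, and it includes Caputo fractional differential equations. Its singular kernel smooths the control only by the order $\alpha$. For $p>1/\alpha$ every state is continuous, but for $p\le1/\alpha$ a state can be discontinuous and unbounded. For instance, if $f=u$ and $g=0$, the control equal to $(s-1)^{-\alpha}$ for $s>1$ and to zero before makes the state jump at $t=1$. The range $p\le1/\alpha$ contains the linear-quadratic problem, in its natural control space $L^2$, for every $\alpha\le1/2$.

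For nonsingular kernels, necessary conditions under state constraints are given in \cite{BV,BVD,DO1}. For singular kernels, Lin and Yong \cite{LinYong} proved a maximum principle that permits discontinuous states but has no running state constraints. The same restriction applies to the linear-quadratic theory in \cite{HLY}, the second-order conditions in \cite{GM}, and the Caputo problem with endpoint constraints in \cite{BB}. The maximum principle for \textbf{(P)} is due to Moon \cite[Theorem 3.1]{Moon}; see \cite{Moon2} for the Caputo case. The theorem of \cite{Moon} assumes $p>1/\alpha$ and bounds on $f$ and $g$ that are uniform in the control. To our knowledge, all published maximum principles for \eqref{state} with running state constraints work with continuous states.

Continuity has two roles in those results. It gives the constraint set an interior in a space whose dual consists of measures. It also gives a meaning to the complementary slackness condition, which evaluates the optimal state almost everywhere with respect to a possibly singular measure. The closest work without continuity is that of Schiela \cite{Schiela} on partial differential equations, where first-order conditions with measure multipliers are obtained under a density hypothesis.

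Our aim is to extend the maximum principle for \textbf{(P)} to all $p\ge1$, and to determine when complementary slackness survives. We allow $f$ and $g$ to grow linearly in the control and keep them Lipschitz in the state. Theorem \ref{T1} gives a maximum principle for all $\alpha$ and $p$. Its multipliers are carried by the times at which a constraint is active in a limiting sense. Theorem \ref{T2} gives \emph{exact} slackness: the constraint vanishes on the optimal state itself, whose value is read from its backward averages. Together with the counterexamples of Theorem \ref{T3}, this determines the range of exponents in each of the following classes of problems.
\begin{center}
\begin{tabular}{lll}
\hline
Functions $G^i(t,\cdot)$ & Further hypothesis & Exact slackness is guaranteed\\
\hline
arbitrary & none & if and only if $\alpha p>1$\\
convex & none & if and only if $2\alpha p>1$ or $\alpha\ge1/2$\\
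convex & affine equation or bounded optimal state & for all $\alpha$ and $p$\\
\hline
\end{tabular}
\end{center}
In the last two rows the data are H\"older continuous in time of order $\beta>0$, with $\alpha+\beta\ge1/p$. This inequality is also sharp.

The proofs use several known ideas. Rapidly oscillating spike sets appear in \cite{LiYong,LinYong}. We choose their frequency separately on each level set of the optimal pair, which makes the error uniformly small even when the variation is unbounded. Combining separation with Brouwer's theorem is classical \cite{Warga}. The limiting gradients in Theorem \ref{T1} are modelled on the closure in measure of Dubovitskii and Milyutin (see \cite{DO2}) and on the hybrid subdifferential in \cite{Vinter}. In Theorem \ref{T2}, the plan of testing with continuous states and returning to the optimum by approximation is in the spirit of \cite{Schiela}. Balancing mollification against H\"older continuity of the coefficients comes from work on the Lavrentiev phenomenon \cite{Zhikov,ELM}. The main new step is that averaging the time shifts of the optimal control produces a continuous linearized trajectory which is uniformly close to the averaged optimal state. The maximum condition and exact slackness then follow from a single inequality, \eqref{master}.

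Section \ref{S2} formulates the problem, and Section \ref{S3} states the results. Section \ref{S4} treats the linear-quadratic problem and constructs the counterexamples. The maximum principles are proved in Section \ref{S5}. The appendices contain the estimates for singular integrals and the well-posedness of \eqref{state}.

\section{Notation and Problem Formulation}\label{S2}

\subsection{Notation}

Fix $T>0$, $\alpha\in(0,1)$ and $p\in[1,\infty)$, and let $\Delta=\{(t,s):0\le s\le t\le T\}$. Function spaces are taken over $[0,T]$ unless stated otherwise, and $\|\cdot\|_q$ is the $L^q$ norm. Gradients are row vectors, $\boldsymbol\delta_t$ is the Dirac measure at $t$, and $C$ is a generic constant. Put
\[
I\varphi(t)=\int_0^t(t-s)^{\alpha-1}\varphi(s)\dd s,\qquad \|\varphi\|_*=\sup_{t\in[0,T]}I|\varphi|(t).
\]
Let $\cK$ be the closure of $L^\infty$ in the norm $\|\cdot\|_*$. This is a class of Kato type. By H\"older's inequality it contains $L^q$ for every $q>1/\alpha$.

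We fix $u_0$ in the metric space $(U,\rho)$ and write $|u|=\rho(u,u_0)$. For negative times, a state is extended by its initial value, a control by $u_0$, and any other function by zero. The shift and the backward average are
\[
S_\tau\varphi(t)=\varphi(t-\tau),\qquad M_\eps\varphi(t)=\frac1\eps\int_0^\eps\varphi(t-\tau)\dd\tau .
\]
Finally, $k(t,s,x,u)=(t-s)^{\alpha-1}f(t,s,x,u)+g(t,s,x,u)$ for $s<t$.

\subsection{Problem Formulation}\label{S22}

\begin{assumption}\label{A1}
\begin{enumerate}[(i)]
\item $(U,\rho)$ is a separable metric space.
\item $f,g:\Delta\times\R^n\times U\to\R^n$ are Borel measurable and differentiable in $x$. For each $s$, the maps $f,g,f_x,g_x$ are continuous in $(t,x,u)$.
\item There are $K\ge0$ and $K_0\in\cK$ such that $|f_x|+|g_x|\le K$ and
\[
|f(t,s,0,u)|+|g(t,s,0,u)|\le K_0(s)+K|u|.
\]
\end{enumerate}
\end{assumption}

We call the equation \emph{affine} if $f_x$ and $g_x$ do not depend on $(x,u)$. An affine equation may be nonlinear in the control. Let $\mathcal U^p$ be the set of measurable $u:[0,T]\to U$ with $|u|\in L^p$. The set of \emph{regular times} of $u$ is
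\[
R_u=\{t\in[0,T]: I|u|(t)<\infty\}.
\]
It has full measure and contains $0$. The next lemma is proved in Appendix \ref{AppB}.

\begin{lemma}\label{Lwell}
Let Assumption \ref{A1} hold, and let $x_0\in\R^n$ and $u\in\mathcal U^p$.
\begin{enumerate}[(i)]
\item Equation \eqref{state} has a unique solution $x\in L^p$. For $t\in R_u$ its integrals converge absolutely and define $x(t)$, and $|x(t)|+I|x|(t)\le C(1+|x_0|+I|u|(t))$.
\item For $t\in R_u$, we have $\frac1\eps\int_0^\eps|x(t-\tau)-x(t)|\dd\tau\to0$ as $\eps\downarrow0$.
\item If $\alpha p>1$, then $R_u=[0,T]$ and $x$ is continuous. If $2\alpha p>1$ or $\alpha\ge1/2$, then $x\in\cK$.
\end{enumerate}
\end{lemma}

\begin{assumption}\label{A2}
\begin{enumerate}[(i)]
\item $l$ is Borel measurable, $l$ and $l_x$ are continuous in $(x,u)$, and for some $L\in L^p$ with $L\ge1$,
\[
|l(s,x,u)|\le K(L(s)+|x|+|u|)^p,\qquad |l_x(s,x,u)|\le K(L(s)+|x|+|u|)^{p-1}.
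\]
\item $h$ is of class $C^1$, and $F\subset\R^{2n}$ is nonempty, closed and convex.
\item Each $G^i$ is continuous, and $G^i_x$ is bounded and uniformly continuous on $[0,T]\times\R^n$.
\end{enumerate}
\end{assumption}

A control $u\in\mathcal U^p$ is \emph{admissible} if $T\in R_u$, so that $x(T)$ is defined. If neither $h$ nor $F$ involves $x(T)$, we say that the terminal state is \emph{free}. In that case every $u\in\mathcal U^p$ is admissible, and the terminal state and its multiplier $\xi_2$ are omitted from all formulas.

A pair $(x_0,u)$ with $u$ admissible is \emph{feasible} if $(x_0,x(T))\in F$ and the inequalities in \eqref{constr} hold at $t=0$ and at almost every $t$. By Lemma \ref{Lwell}(ii), they then hold at every regular time. For $\alpha p>1$ these are the usual definitions.

We call $(\ox,\ou)$, with initial state $\ox_0$, an \emph{optimal pair} if it is feasible and minimizes $J$ among the feasible pairs for which $|x_0-\ox_0|+\|\rho(u,\ou)\|_p$ is sufficiently small. The following assumption is needed only for exact slackness.

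\begin{assumption}\label{A3}
\begin{enumerate}[(i)]
\item Each $G^i(t,\cdot)$ is convex.
\item There are a modulus of continuity $\omega$ and $\beta>0$ with $\alpha+\beta\ge1/p$ such that, for $\phi\in\{f,g\}$ and $0<\tau\le s\le t\le T$,
\begin{align*}
|\phi(t,s,x,u)-\phi(t-\tau,s-\tau,x,u)|&\le\omega(\tau)+K\tau^\beta(|x|+|u|),\\
|G^i(t,x)-G^i(t-\tau,x)|&\le\omega(\tau)+K\tau^\beta|x|.
\end{align*}
\item The equation is affine, or $\ox\in\cK$.
\end{enumerate}
\end{assumption}

Part (iii) holds if $\ox$ is bounded. By Lemma \ref{Lwell}(iii), it also holds automatically if $2\alpha p>1$ or $\alpha\ge1/2$.

\section{Statement of the Maximum Principle}\label{S3}

A bar over $f$, $k$, $l$, $h$ or their derivatives denotes evaluation along the optimal pair. Let $\partial^i(t)$ be the set of all limits of $G^i_x(t_j,\ox(t_j))^\top$ along sequences $t_j\in R_{\ou}$ with $t_j\to t$ and $G^i(t_j,\ox(t_j))\to0$. This set is compact and may be empty.

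\begin{theorem}\label{T1}
Let $\alpha\in(0,1)$ and $p\ge1$, let Assumptions \ref{A1} and \ref{A2} hold, and let $(\ox,\ou)$ be an optimal pair. Then there are $\lambda\in\R$, $\xi=(\xi_1,\xi_2)\in\R^{2n}$, finite Borel measures $\mu_1,\dots,\mu_m$ on $[0,T]$, and bounded Borel maps $\gamma_i:[0,T]\to\R^n$ with the following properties.
\begin{itemize}
\item Nontriviality and nonnegativity: $\lambda\ge0$, $\mu_i\ge0$, and $(\lambda,\xi,\mu_1,\dots,\mu_m)\ne0$.
\item Adjoint equation: with $\zeta=\lambda\overline h_x^\top+\xi_2$, there is a unique finite $\R^n$-valued measure $\Pi$ on $[0,T]$ such that
\begin{equation}\label{adj}
\Pi(\mathrm ds)=\Big(\int_{(s,T]}\overline k_x(t,s)^\top\Pi(\mathrm dt)-\lambda\overline l_x(s)^\top\Big)\dd s-\zeta\,\boldsymbol\delta_T(\mathrm ds)-\sum_{i=1}^m\gamma_i(s)\,\mu_i(\mathrm ds).
\end{equation}
\item Transversality: $\langle\xi,c-(\ox_0,\ox(T))\rangle\le0$ for all $c\in F$, and
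\begin{equation}\label{trans}
\Pi([0,T])=\lambda\overline h_{x_0}^\top+\xi_1 .
\end{equation}
\item Maximum condition: $H(s,\ou(s))=\max_{u\in U}H(s,u)$ for a.e.\ $s$, where
\[
H(s,u)=\int_{(s,T]}\langle k(t,s,\ox(s),u),\Pi(\mathrm dt)\rangle-\lambda\, l(s,\ox(s),u).
\]
\item Limiting complementary slackness: for each $i$ and $\mu_i$-a.e.\ $t$, the set $\partial^i(t)$ is nonempty and $\gamma_i(t)$ belongs to its convex hull.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T2}
Let $\alpha\in(0,1)$ and $p\ge1$, let $(\ox,\ou)$ be an optimal pair, and let Assumptions \ref{A1}--\ref{A3} hold. Then there are $\lambda,\xi,\mu_i,\gamma_i$ that satisfy the first four conditions of Theorem \ref{T1} and the following one.
\begin{itemize}
\item Exact complementary slackness: for $i=1,\dots,m$,
\begin{equation}\label{exact}
\lim_{\eps\downarrow0}\int_{[0,T]}\Big(\big|G^i(t,M_\eps\ox(t))\big|+\big|G^i_x(t,M_\eps\ox(t))^\top-\gamma_i(t)\big|\Big)\,\mu_i(\mathrm dt)=0 .
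\end{equation}
In particular, $G^i(t,\ox(t))=0$ and $\gamma_i(t)=G^i_x(t,\ox(t))^\top$ for $\mu_i$-a.e.\ $t\in R_{\ou}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T3}
In each of the following cases there is a problem that satisfies Assumptions \ref{A1} and \ref{A2} and has a global minimizer for which the conclusion of Theorem \ref{T2} is false.
\begin{enumerate}[(a)]
\item The exponents are any with $\alpha p\le1$. The equation is affine, $\ox$ is bounded, and Assumption \ref{A3}(ii) holds.
\item The exponents are any with $2\alpha p\le1$ and $\alpha<1/2$. The constraint function is affine in $x$, and Assumption \ref{A3}(ii) holds.
\item The exponents are any with $0<\beta<1/p-\alpha$. Assumption \ref{A3} holds with this $\beta$, apart from the inequality $\alpha+\beta\ge1/p$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{Rcont}
Suppose that $\alpha p>1$. Then $\ox$ is continuous, so $\partial^i(t)$ equals $\{G^i_x(t,\ox(t))^\top\}$ when $G^i(t,\ox(t))=0$ and is empty otherwise. Theorem \ref{T1} therefore gives \eqref{exact} without Assumption \ref{A3}. Its conditions become those of \cite[Theorem 3.1]{Moon}, with $\mu_i=\mathrm d\theta_i$ and with the measure $\Pi+\zeta\boldsymbol\delta_T$ in place of the adjoint function used there.

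We read the smoothness hypotheses of \cite{Moon} as saying that the derivatives in $x$ are bounded and jointly continuous. With this reading, that setting is covered. Indeed, for bounded $\ox$ the proof of Theorem \ref{T1} uses $G^i$ only on a compact set, where uniform continuity is automatic.
\end{remark}

\begin{remark}\label{Ratom}
Two further assertions of \cite{Moon} are not retained, because they fail even for continuous states. The measures $\mu_i$ need not be absolutely continuous, contrary to \cite[Remark 3.1]{Moon}, so the adjoint need not be a function; see the end of Example \ref{E3}. Also, the adjoint itself may vanish, as it does when $l=h=0$, $F=\R^{2n}$ and no constraint is active.
\end{remark}

\begin{remark}\label{RH}
By Tonelli's theorem, $\int_{(s,T]}(t-s)^{\alpha-1}|\Pi|(\mathrm dt)$ is integrable in $s$. Hence, for a.e.\ $s$, the function $H(s,\cdot)$ is well defined, and it is continuous by dominated convergence.
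\end{remark}

\section{Examples}\label{S4}

The first example applies Theorem \ref{T2}. The other two prove Theorem \ref{T3}. The terminal state is free in all three.

\begin{example}[The linear-quadratic problem for every $\alpha$]\label{E1}
Let $p=2$ and $U=\R^d$, fix $x_0$, and take
\[
f=A_1(t,s)x+B_1(t,s)u,\qquad g=A_2(t,s)x+B_2(t,s)u,\qquad G^i=\langle c_i,x\rangle-b_i(t),
\]
\[
J=\frac12\int_0^T\big[\langle Qx,x\rangle+\langle Ru,u\rangle\big]\dd s .
\]
Here $A_j$ and $B_j$ are H\"older continuous of order $1/2$, the $b_i$ are continuous, and $Q\ge0$ and $R>0$ are symmetric matrices. Suppose that some bounded control $v$ has a state satisfying all the constraints strictly on $[0,T]$.

The cost is continuous and strongly convex on a nonempty closed convex subset of $L^2$, so there is a unique minimizer. Theorem \ref{T2} applies with $\beta=1/2$ for every $\alpha\in(0,1)$, and $\gamma_i=c_i$. If $\lambda$ were zero, inequality \eqref{convmult} below, applied to $v$, would give $\mu_i=0$ for all $i$. Then $\Pi=0$ and $\xi=0$, contradicting nontriviality. So we can take $\lambda=1$, and
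\[
\ou(s)=R^{-1}\int_{(s,T]}\Big[\frac{B_1(t,s)}{(t-s)^{1-\alpha}}+B_2(t,s)\Big]^\top\Pi(\mathrm dt),\qquad \langle c_i,M_\eps\ox\rangle\to b_i\ \text{ in }L^1(\mu_i).
\]
No bound on the control or the state is imposed.
\end{example}

In the next two examples $T=2$, $m=1$, $g=0$, $U=\R$, and $l$ does not depend on $x$. The function $h$ is minus the first component of $x_0$, and $F$ does not restrict this component near its optimal value. Thus $\mu_1=0$ would give $\Pi=0$, and transversality would then give $\lambda=0$ and $\xi=0$. Hence $\mu_1\ne0$. Since convergence in $L^1(\mu_1)$ implies convergence $\mu_1$-a.e.\ along a subsequence, the conclusion of Theorem \ref{T2} is false as soon as
\begin{equation}\label{inactive}
\lim_{\eps\downarrow0}G(t,M_\eps\ox(t))<0\qquad\text{for every }t\in[0,2].
\end{equation}

\begin{example}[Proof of Theorem \ref{T3}(a) and (b)]\label{E2}
Let $n=2$ and $\phi(y)=y-\sin y$. Consider
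\begin{align*}
\text{(a)}\quad &f=(0,u), && G=x_1+\phi(x_2)-b(t), && Y_u:=\phi(Iu);\\
\text{(b)}\quad &f=(\phi(x_2),u), && G=x_1-b(t), && Y_u:=I[\phi(Iu)].
\end{align*}
The initial state is $(\kappa,0)$ with $\kappa\le\kappa_0$, and
\[
J=-\kappa+N\int_0^2|u(s)-w(s)|\dd s .
\]
In both cases the constraint reads $\kappa+Y_u\le b$. We will choose $w\in L^p$, a continuous function $b$, and constants $\kappa_0,N>0$. Assumptions \ref{A1}, \ref{A2} and \ref{A3}(ii) then hold.

\emph{Step 1: choice of $w$.} We construct $w$ so that suitable representatives of $X=Iw$ and $Y=Y_w$ have the following properties.
\begin{enumerate}[(1)]
\item $Y=0$ on $[0,1]$, $Y$ is continuous on $(1,2]$, and $\limsup_{t\downarrow1}Y(t)\le2\pi$.
\item With $\Omega=\{Y\ge2\pi\}$, the function $\nu(t)=|\Omega\cap[0,t]|$ is positive for $t>1$.
\item $X\in2\pi\mathbb Z$ on $\Omega$ in case (a), and almost everywhere in case (b).
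\end{enumerate}

For a compactly supported function $e$ of bounded variation on $\R$, put $De=\frac{\sin\pi\alpha}{\pi}\,(t^{-\alpha}\one_{t>0})*e'$. Then $IDe=e$ almost everywhere if $e$ is supported in $(0,2)$. The operator $D$ commutes with translations, and
\[
D[e(2^j\cdot)]=2^{j\alpha}(De)(2^j\cdot).
\]
We have $De(t)=O(t^{-1-\alpha})$ as $t\to\infty$. Thus $De\in L^p(\R)$ if $e$ is smooth, and also if $e=\one_{(-1,0)}$ and $\alpha p<1$.

For $i\ge1$ let $t_i=1+2^{-i}$, and let $J_i$ be the open interval with center $t_i$ and radius $2^{-i-2}$. These intervals are disjoint. We construct $X_i$ supported in $J_i$ with $\|DX_i\|_p\le2^{-i}$, and set $w=\sum_iDX_i$. Then $X=\sum_iX_i$.

In case (a), take a smooth compactly supported $e$ with $0\le e\le1$ and $e=1$ near $0$, and let $e_j=e(2^j\cdot)$. Then $\|De_j\|_{L^p(\R)}=C2^{j(\alpha-1/p)}$. If $\alpha p<1$, this tends to zero. If $\alpha p=1$, then $p>1$ and the normalized dilates $De_j$ tend weakly to zero. By Mazur's lemma, for every $j_0$ there are finite convex combinations of the $e_j$, $j\ge j_0$, whose image under $D$ has arbitrarily small norm. Let $X_i$ be $2\pi$ times such a combination, translated to $t_i$. Then $0\le X\le2\pi$, with $X=2\pi$ near each $t_i$. Since $\phi$ is strictly increasing and $\phi(2\pi)=2\pi$, properties (1)--(3) follow.

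In case (b), let $e_j=\alpha2^{j\alpha}\one_{(-2^{-j},0)}$. Its convolution with $t^{\alpha-1}\one_{t>0}$ has maximum $1$, attained at $0$. Now $\|De_j\|_{L^p(\R)}=C2^{j(2\alpha-1/p)}$, and if $2\alpha p=1$ then $p>1$ because $\alpha<1/2$. So Mazur's lemma applies again.

Multiply the resulting convex combination by $2\pi$, and raise the coefficient of each indicator function in it to the next larger multiple of $2\pi$. The norm of its image under $D$ changes by at most $C\sum_{j\ge j_0}2^{j(\alpha-1/p)}$. The convolution changes by at most $C\sum_{j\ge j_0}2^{-j\alpha}$. The $L^1$ norm of the new function is at most $C2^{-j_0(1-\alpha)}$. Taking $j_0$ large and translating to $t_i$, we obtain a nonnegative, $2\pi\mathbb Z$-valued step function $X_i$ with $\|DX_i\|_p\le2^{-i}$ and
\[
2\pi<IX_i(t_i)=\max IX_i\le2\pi+2^{-i},\qquad IX_i\le2^{-i}\ \text{ outside }J_i .
\]
Here $\phi(X)=X$, so $Y=\sum_iIX_i$. Each $IX_i$ is continuous and vanishes to the left of $J_i$. Properties (1)--(3) follow.

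\emph{Step 2: optimality.} Fix $r$ with $1<r<\min\{2,1/(1-\alpha)\}$, so that $I:L^1\to L^r$ is bounded. For $y\in2\pi\mathbb Z$ we have $|\phi(y+z)-\phi(y)|=|z-\sin z|\le2|z|^r$. By (3), in both cases there is $C_1$ such that
\begin{equation}\label{flat}
\int_\Omega|Y_u-Y|\dd t\le C_1\|u-w\|_1^r\qquad\text{for all }u\in L^p .
\end{equation}
Put
\[
b=\max\{Y,2\pi\}+\nu^{1/(r-1)},\qquad \kappa_0=\nu(2)^{1/(r-1)},\qquad N>2C_1^{1/r}.
\]
By (1), $b$ is continuous. By (1) and (2), $Y<b$ everywhere. So $\kappa=0$, $u=w$ is feasible and has cost zero.

Let $(\kappa,u)$ be feasible. If $\kappa\le0$, then $J\ge0$. If $0<\kappa\le\kappa_0$, the set $\{t\in\Omega:\nu(t)\le(\kappa/2)^{r-1}\}$ has measure $(\kappa/2)^{r-1}$, and the constraint gives $Y-Y_u\ge\kappa/2$ almost everywhere on it. By \eqref{flat}, $(\kappa/2)^r\le C_1\|u-w\|_1^r$, so $J>0$. Thus $\kappa=0$, $u=w$ is a global minimizer.

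The components of $\ox$ that enter $G$ are left continuous at every time. The limit in \eqref{inactive} therefore equals $Y(t)-b(t)$, which is negative.
\end{example}

\begin{example}[Proof of Theorem \ref{T3}(c)]\label{E3}
Let $n=1$ and $0<\beta<1/p-\alpha$. Leave $x_0$ unrestricted, and take
\[
f=(1-t)_+^\beta\,u,\qquad G=x-(t-1)^2,\qquad J=-x_0 .
\]
The inequalities of Assumption \ref{A3}(ii) hold with this $\beta$, and parts (i) and (iii) hold as well. Every state equals $x_0$ on $(1,2]$, so feasibility implies $x_0\le0$.

Let $\ox_0=0$ and $\ou(s)=-(1-s)^{-\alpha-\beta}\one_{s<1}$, which belongs to $L^p$. For $t<1$,
\[
\ox(t)=-\int_0^{t/(1-t)}\sigma^{\alpha-1}(1+\sigma)^{-\alpha-\beta}\dd\sigma .
\]
Thus $\ox$ is bounded and nonpositive, and the pair is a global minimizer. Since $\ox(1-)<0$, condition \eqref{inactive} holds.

Now consider the same problem with $f=0$. The optimal state is $\ox=0$, and the constraint is active only at $t=1$. Every multiplier in Theorem \ref{T1} has $\mu_1=\lambda\boldsymbol\delta_1$ with $\lambda>0$. This proves the first claim of Remark \ref{Ratom}.
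\end{example}

\section{Proof of the Maximum Principle}\label{S5}

Replacing $(f,g)$ by $(f+(t-s)^{1-\alpha}g,\,0)$ does not change $k$, and it preserves the assumptions after enlarging $K$, $K_0$ and $\omega$. We therefore assume $g=0$ here and in the appendices. Write
\[
R=R_{\ou},\qquad \oee=(\ox_0,\ox(T)),\qquad W=(1+|\ox|+|\ou|)\one_{[0,T]},\qquad \cA z(t)=\int_0^t\overline k_x(t,s)z(s)\dd s .
\]
By Lemma \ref{Lwell}, $W\in L^p$ and $IW<\infty$ on $R$.

\subsection{Spike Variations and the Variational Equation}

A \emph{comparison control} is a measurable $v$ such that $|v|-|\ou|$ is bounded above. Such a control is admissible, and $R\subset R_v$. For $a\in\R^n$ and a comparison control $v$, define
\begin{align}
Z(t)&=a+\int_0^t\big[k(t,s,\ox(s),v(s))-\overline k(t,s)\big]\dd s+\cA Z(t),\qquad t\in R,\label{var}\\
\widehat J&=\int_0^T\big[\overline l_xZ+l(s,\ox,v)-\overline l\,\big]\dd s+\overline h_{x_0}a+\overline h_xZ(T).\nonumber
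\end{align}
By Lemma \ref{Llin}, $Z$ is well defined and $|Z|\le C(1+IW)$, so $Z\in L^p$. We call $(a,v)$ \emph{tame} if $Z\in\cK$ or the equation is affine.

A \emph{direction} is a formal finite convex combination $d=\sum_j\theta_j(a_j,v_j)$. We denote by $a_d$, $Z_d$ and $\widehat J_d$ the corresponding convex combinations, and put $e_d=(a_d,Z_d(T))$. In the next lemma the remainder is uniformly small, although $\ox$ and $Z_d$ may be unbounded.

\begin{lemma}\label{Lspike}
Let $\Sigma$ be the simplex of directions generated by tame pairs $(a_j,v_j)$, $j=1,\dots,N$. For $\delta\in(0,1)$ and $d\in\Sigma$ there are comparison controls $u^{\delta,d}$ whose states $x^{\delta,d}$, with initial value $\ox_0+\delta a_d$, satisfy
\[
\sup_R|x^{\delta,d}-\ox-\delta Z_d|=o(\delta),\qquad J(\ox_0+\delta a_d,u^{\delta,d})=J(\ox_0,\ou)+\delta\widehat J_d+o(\delta),
\]
and $\|\rho(u^{\delta,d},\ou)\|_p\to0$ as $\delta\downarrow0$, all uniformly in $d$. For fixed $\delta$, the map $d\mapsto x^{\delta,d}(T)$ is continuous.
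\end{lemma}

\begin{proof}
\emph{Construction.} Put
\[
\Phi_j(t,s)=\one_{s<t}\big[k(t,s,\ox(s),v_j(s))-\overline k(t,s)\big],\qquad l_j(s)=l(s,\ox(s),v_j(s))-\overline l(s),
\]
and let $B_q=\{q\le W<q+1\}$ for integers $q\ge1$. We have $|\Phi_j(t,s)|\le C(t-s)^{\alpha-1}(K_0+W)(s)$. By Lemma \ref{LK}(ii), for fixed $q$ the functions $\one_{B_q}\Phi_j(t,\cdot)$, $t\in[0,T]$, together with $\one_{B_q}l_j$ and $\one_{B_q}$, form a compact family in $L^1$.

Let $\{\cdot\}$ denote the fractional part. For $0\le c\le c'\le1$, the function $\one_{[c,c')}(\{\nu s\})-(c'-c)$ is bounded by $1$, and its integral over any interval is at most $1/\nu$ in modulus. Its integral against an $L^1$ function therefore tends to zero as $\nu\to\infty$, uniformly in $c,c'$ and uniformly over compact families. Choose $\nu_q$ so that these integrals are at most $\delta^22^{-q}$ in modulus on the $q$th family.

Set $\chi(s)=\{\nu_qs\}$ on $B_q$, and
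\[
E_j=\Big\{\delta\sum_{i<j}\theta_i\le\chi<\delta\sum_{i\le j}\theta_i\Big\},\qquad E=\bigcup_jE_j=\{\chi<\delta\}.
\]
Let $u=u^{\delta,d}$ equal $v_j$ on $E_j$ and $\ou$ outside $E$, and write $x=x^{\delta,d}$. For $t\in R$ the function $\Phi_j(t,\cdot)$ is integrable, so we may sum over $q$. This gives
\begin{equation}\label{chatter}
\sup_{t\in R}\Big|\int_0^T(\one_{E_j}-\delta\theta_j)\Phi_j(t,s)\dd s\Big|\le\delta^2,\qquad
\Big|\int_0^T(\one_{E_j}-\delta\theta_j)l_j\dd s\Big|\le\delta^2,\qquad |E|\le\delta T+\delta^2 .
\end{equation}
Since $\rho(u,\ou)\le CW\one_E$, the controls converge in $L^p$.

\emph{The state.} Let $\cA'$ be the Volterra operator with kernel $\int_0^1k_x(t,s,\ox+r(x-\ox),u)\dd r$. By \eqref{var} and \eqref{chatter}, the remainder $y=x-\ox-\delta Z_d$ satisfies
\begin{equation}\label{rem}
y=\cA'y+\delta(\cA'-\cA)Z_d+O(\delta^2)\qquad\text{uniformly on }R .
\end{equation}
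Put $Y=1+\sum_j|Z_j|$. If the equation is affine, then $\cA'=\cA$, and Lemma \ref{Llin} gives $y=O(\delta^2)$.

Otherwise $Y\in\cK$, so $(\cA'-\cA)Z_d$ is bounded. Lemma \ref{Llin} first gives $y=O(\delta)$, and hence $|x-\ox|\le C\delta Y$. The kernel of $\cA'-\cA$ is then at most $(t-s)^{\alpha-1}\omega_\delta(s)$ in modulus, where
\[
\omega_\delta(s)=2K\one_E(s)+\sup\big\{|f_x(t,s,\ox(s)+z,\ou(s))-\overline f_x(t,s)|:\ t\in[s,T],\ |z|\le C\delta Y(s)\big\}.
\]
This function is independent of $d$, is bounded by $4K$, and tends to zero in measure. Lemma \ref{LK}(i) gives $\|\omega_\delta Y\|_*\to0$. Applying Lemma \ref{Llin} to \eqref{rem} again, we get $y=o(\delta)$ uniformly.

\emph{The cost.} The increment of the running cost is
\[
\int_0^T l_x'\,(x-\ox)\dd s+\sum_j\int_{E_j}l_j\dd s,\qquad l_x'=\int_0^1l_x(s,\ox+r(x-\ox),u)\dd r .
\]
In both cases $|x-\ox|\le C\delta Y$, with $Y\in L^p$. As above, $|l_x'-\overline l_x|$ is bounded by a function independent of $d$ that tends to zero in measure, and this function is at most $C(L+W+Y)^{p-1}$. By dominated convergence and the estimate for $y$, the first integral equals $\delta\int\overline l_xZ_d\dd s+o(\delta)$. Now \eqref{chatter} and the differentiability of $h$ give the expansion of $J$.

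\emph{Continuity.} Fix $\delta$ and let $d'\to d$. The level sets of $\chi$ are null, so the two controls differ on a set $E'$ whose measure tends to zero. By Lemma \ref{Llin},
\[
|x^{\delta,d'}(T)-x(T)|\le C|a_{d'}-a_d|+C\,I\big[\one_{E'}(K_0+W+|x|)\big](T).
\]
The right side tends to zero because $T\in R$.
\end{proof}

\subsection{A Multiplier Rule}

Let $\mathcal V$ be a nonempty set of comparison controls such that all pairs in $\R^n\times\mathcal V$ are tame, and let $\mathcal D$ be the set of directions that they generate. Let $X$ be a compact metric space, and let $d\mapsto\Psi_d\in C(X)$ be a pointwise convex map on $\mathcal D$. We need negativity of $\Psi_d$ to imply feasibility, in the following sense.
\begin{enumerate}[(F)]
\item If $\Sigma$ is the convex hull of finitely many $d\in\mathcal D$ with $\Psi_d<0$ on $X$, then there is $\eta>0$ such that $G^i(t,\ox(t)+\delta Z_d(t)+\delta z)\le0$ for all $i$, $t\in R$, $d\in\Sigma$, $\delta\in(0,\eta)$ and $|z|\le\eta$.
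\end{enumerate}

\begin{lemma}\label{Lmult}
If \textup{(F)} holds, there are $\lambda\ge0$, $\xi\in\R^{2n}$ and a finite measure $\pi\ge0$ on $X$, not all zero, such that
\begin{equation}\label{mult}
\lambda\widehat J_d+\langle\xi,\oee+e_d-c\rangle+\int_X\Psi_d\dd\pi\ge0\qquad\text{for all }d\in\mathcal D,\ c\in F .
\end{equation}
\end{lemma}

\begin{proof}
Consider the convex set
\[
\mathcal C=\{(\sigma,\psi,\oee+e_d-c):\ \sigma>\widehat J_d,\ \psi>\Psi_d,\ d\in\mathcal D,\ c\in F\}\subset\R\times C(X)\times\R^{2n}.
\]
If its projection on $\R^{2n}$ lies in an affine hyperplane, take $\lambda=0$, $\pi=0$, and let $\xi$ be a normal of suitable sign. Otherwise the projection contains a full-dimensional simplex, and taking $\sigma$ and $\psi$ large shows that $\mathcal C$ has an interior point. By the separation theorem and the Riesz representation theorem, it then suffices to show that $0$ is not an interior point of $\mathcal C$.

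Suppose that it is. Then there is a simplex $\Omega\subset\R^{2n}$, containing $0$ in its interior, whose vertices are $\oee+e_{d_j}-c_j$ with $c_j\in F$, $\widehat J_{d_j}<0$ and $\Psi_{d_j}<0$. For $w\in\Omega$, let $d(w)$ and $c(w)$ be the combinations of the $d_j$ and the $c_j$ with the barycentric coordinates of $w$. By Lemma \ref{Lspike}, the map
\[
\Theta_\delta(w)=\frac1\delta\Big[\big(\ox_0+\delta a_{d(w)},\,x^{\delta,d(w)}(T)\big)-(1-\delta)\oee-\delta c(w)\Big]
\]
is continuous on $\Omega$ and converges uniformly to the identity as $\delta\downarrow0$.

For small $\delta$, apply Brouwer's theorem to $w\mapsto w-\Theta_\delta(w)$ on a small ball about $0$. It gives a zero of $\Theta_\delta$. The corresponding trajectory has endpoints $(1-\delta)\oee+\delta c(w)\in F$. It satisfies the inequality constraints by (F), and its cost is at most $J(\ox_0,\ou)+\delta\max_j\widehat J_{d_j}+o(\delta)$. This contradicts optimality.
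\end{proof}

\subsection{Adjoint Equation and Duality Analysis}

Given $\lambda$, $\xi$, $\mu_i$ and $\gamma_i$, put
\[
\Lambda=\lambda\overline l_x^\top\dd t+\zeta\boldsymbol\delta_T+\sum_i\gamma_i\mu_i .
\]
By Lemma \ref{Llin}, $1-\cA$ is invertible on $C([0,T];\R^n)$. By Fubini's theorem, \eqref{adj} says that $(1-\cA^*)\Pi=-\Lambda$, so it has a unique solution.

Let $\phi$ be as in Lemma \ref{LK}(ii), and let $z$ be the continuous solution of
\[
z(t)=a+\int_0^t(t-s)^{\alpha-1}\phi(t,s)\dd s+\cA z(t).
\]
Then $\int\langle z,\mathrm d\Lambda\rangle=-\int\langle(1-\cA)z,\mathrm d\Pi\rangle$, which gives
\begin{equation}\label{dual}
\int\langle z,\mathrm d\Lambda\rangle=-\langle a,\Pi([0,T])\rangle-\int_0^T\int_{(s,T]}(t-s)^{\alpha-1}\langle\phi(t,s),\Pi(\mathrm dt)\rangle\dd s .
\end{equation}
The double integral converges absolutely, because $\phi$ has a majorant in $\cK$.

\subsection{Proof of Theorem \ref{T1}}

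Let $\mathcal V$ consist of the controls $v$ for which $|v|+W$ is bounded on $\{v\ne\ou\}$. By Lemmas \ref{LK}(ii) and \ref{Llin}, the solutions of \eqref{var} are then continuous, so all pairs are tame. Let $X$ be the closure of the bounded set
\[
\big\{\big(i,\,t,\,\max\{G^i(t,\ox(t)),-1\},\,G^i_x(t,\ox(t))^\top\big):\ 1\le i\le m,\ t\in R\big\},
\]
and put $\Psi_d(i,t,r,\gamma)=r+\langle\gamma,Z_d(t)\rangle$.

At the point $(i,t,r,\gamma)$ generated by $t\in R$, we have $G^i(t,\ox(t))\le r\le\delta r$. By Assumption \ref{A2}(iii),
\[
G^i(t,\ox(t)+\delta Z_d(t)+\delta z)\le\delta\big(\max_X\Psi_d+C|z|+o(1)\big),
\]
uniformly for $t\in R$ and for $d$ in a fixed simplex. Hence (F) holds, and Lemma \ref{Lmult} gives $(\lambda,\xi,\pi)$.

Take $d=(0,\ou)$ in \eqref{mult}. With $c=\oee$ we get $\int r\dd\pi\ge0$, so $\pi$ is carried by $\{r=0\}$. With general $c\in F$ we then get $\langle\xi,c-\oee\rangle\le0$.

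Let $\mu_i$ be the time marginal of the part of $\pi$ with index $i$, and disintegrate this part with respect to $\mu_i$. For $\mu_i$-a.e.\ $t$, the conditional law of $\gamma$ is carried by the compact set $\partial^i(t)$. Let $\gamma_i(t)$ be its mean. This gives nontriviality, nonnegativity and limiting slackness.

For $d=(a,v)$ and $c=\oee$, inequality \eqref{mult} and identity \eqref{dual} give
\[
\big\langle\lambda\overline h_{x_0}^\top+\xi_1-\Pi([0,T]),a\big\rangle-\int_0^T\big[H(s,v(s))-H(s,\ou(s))\big]\dd s\ge0 .
\]
Since $a$ is arbitrary, \eqref{trans} holds.

Let $(u_j)$ be a dense sequence in $U$. Take $v=u_j$ on the set $\{s:W(s)\le q,\ H(s,u_j)>H(s,\ou(s))\}$, and $v=\ou$ elsewhere. The last inequality shows that this set is null for all $j$ and $q$. The maximum condition now follows from the continuity of $H(s,\cdot)$. \qed

\subsection{Averaging of the Optimal Pair}

From now on Assumption \ref{A3} holds. Put $K_1=0$ if the equation is affine, and $K_1=K$ otherwise. Then $K_1\ox\in\cK$ in both cases. Define
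\begin{equation}\label{ftilde}
\widetilde f(t,s,u)=f(t,s,\ox(s),u)-\overline f_x(t,s)\ox(s),\qquad\text{so that}\quad|\widetilde f(t,s,u)|\le K_0(s)+K|u|+2K_1|\ox(s)| .
\end{equation}
Adding \eqref{state} and \eqref{var} shows that $y=\ox+Z$ solves
\begin{equation}\label{yeq}
y(t)=\ox_0+a+\int_0^t(t-s)^{\alpha-1}\widetilde f(t,s,v(s))\dd s+\cA y(t).
\end{equation}
If $v$ is bounded, then by \eqref{ftilde} and Lemmas \ref{LK}(ii) and \ref{Llin}, $y$ agrees on $R$ with a continuous function. In other words, $Z$ cancels the singularities of $\ox$. Moreover, $Z=y-\ox$ shows that $(a,v)$ is tame.

The function $M_\eps|\ou|$ is bounded. So the same lemmas give a continuous solution $y^\eps$ of the averaged equation
\[
y^\eps(t)=\ox_0+\int_0^t(t-s)^{\alpha-1}\,\frac1\eps\int_0^\eps\widetilde f(t,s,\ou(s-\tau))\dd\tau\dd s+\cA y^\eps(t).
\]

\begin{lemma}\label{Lavg}
As $\eps\downarrow0$, we have $\|y^\eps-M_\eps\ox\|_\infty\to0$ and $\max_{i,t}G^i(t,M_\eps\ox(t))\le o(1)$.
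\end{lemma}

\begin{proof}
Write \eqref{state} at time $t-\tau$, shift the variable of integration by $\tau$, and average over $\tau\in(0,\eps)$. Fubini's theorem applies because the averages of $K_0$ and $W$ are bounded. We obtain
\[
(1-\cA)(y^\eps-M_\eps\ox)(t)=\int_0^t(t-s)^{\alpha-1}\,\frac1\eps\int_0^\eps(q_1+q_2)\dd\tau\dd s,
\]
where, with $x'=\ox(s-\tau)$ and $u'=\ou(s-\tau)$,
\begin{align*}
q_1&=f(t,s,\ox(s),u')+\overline f_x(t,s)(x'-\ox(s))-f(t,s,x',u'),\\
q_2&=f(t,s,x',u')-\one_{s>\tau}\,f(t-\tau,s-\tau,x',u').
\end{align*}
We have $|q_1|\le2K_1|x'-\ox(s)|$. For $s>\tau$, Assumption \ref{A3}(ii) gives $|q_2|\le\omega(\eps)+K\eps^\beta W(s-\tau)$. For $s<\tau$, we have $|q_2|\le K_0(s)+K|\ox_0|$. Since $1-\cA$ is invertible on the continuous functions,
\[
\|y^\eps-M_\eps\ox\|_\infty\le C\Big[\sup_{\tau\le\eps}\|K_1(S_\tau\ox-\ox)\|_*+\|(K_0+1)\one_{[0,\eps]}\|_*+\omega(\eps)+\eps^\beta\|M_\eps W\|_*\Big].
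\]
The first two terms tend to zero by Lemma \ref{LK}(i), applied to $K_1(\ox-\ox_0)$ and to $K_0+1$. The last term tends to zero by Lemma \ref{LK}(iii).

For each $t$, feasibility gives $G^i((t-\tau)_+,\ox(t-\tau))\le0$ for almost every $\tau$. By Jensen's inequality, Assumption \ref{A3}(ii), and the bound $|\ox|\le C(1+IW)$,
\[
G^i(t,M_\eps\ox(t))\le\omega(\eps)+C\eps^\beta\big(1+M_\eps IW(t)\big).
\]
The right side tends to zero uniformly in $t$, again by Lemma \ref{LK}(iii).
\end{proof}

\subsection{Proof of Theorem \ref{T2}: Construction of the Multipliers}

Let $\mathcal V$ be the set of bounded controls. For $d\in\mathcal D$, let $y_d$ be the continuous function equal to $\ox+Z_d$ on $R$. Take $X=\{1,\dots,m\}\times[0,T]$ and $\Psi_d(i,t)=G^i(t,y_d(t))$. For $t\in R$, convexity gives
\[
G^i(t,\ox+\delta Z_d+\delta z)\le(1-\delta)G^i(t,\ox)+\delta G^i(t,y_d+z)\le\delta\big(\max_X\Psi_d+C|z|\big).
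\]
So (F) holds. Lemma \ref{Lmult} gives $\lambda\ge0$, $\xi$ and $\mu_i\ge0$, not all zero, such that
\begin{equation}\label{convmult}
\lambda\widehat J_d+\langle\xi,\oee+e_d-c\rangle+\sum_i\int G^i(t,y_d(t))\,\mu_i(\mathrm dt)\ge0\qquad\text{for all }d\in\mathcal D,\ c\in F .
\end{equation}

We next replace the last term by an affine one. On $\mathbf L=\prod_iL^1(\mu_i;\R^n)$, the functional
\[
\mathcal G(Y)=\sum_i\int G^i(t,Y_i(t))\,\mu_i(\mathrm dt)
\]
is convex and Lipschitz. Identify a continuous function $y$ with $(y,\dots,y)\in\mathbf L$. By \eqref{convmult}, the convex set of all points $(y_d,\,-\lambda\widehat J_d-\langle\xi,\oee+e_d-c\rangle)$ is disjoint from the strict epigraph of $\mathcal G$, which is open. A separating hyperplane cannot be vertical, since $\mathcal G$ is finite everywhere. Hence there are $\gamma_i\in L^\infty(\mu_i;\R^n)$ and $c^*\in\R$ such that $\ell(Y)=\sum_i\int\langle\gamma_i,Y_i\rangle\dd\mu_i-c^*$ satisfies
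\begin{equation}\label{sandwich}
\ell\le\mathcal G\ \text{ on }\mathbf L,\qquad \lambda\widehat J_d+\langle\xi,\oee+e_d-c\rangle+\ell(y_d)\ge0\quad\text{for all }d\in\mathcal D,\ c\in F .
\end{equation}

Choose bounded Borel representatives of the $\gamma_i$, and let $\Lambda$ and $\Pi$ be the associated measures. Define $\widetilde H$ as $H$, but with $\widetilde f$ in place of $f$. For almost every $s$, the difference $H(s,u)-\widetilde H(s,u)$ does not depend on $u$. Put
\[
C_0=\lambda\int_0^T(\overline l_x\ox+\overline l\,)\dd s+\langle\zeta,\ox(T)\rangle+c^* .
\]
For $d=(a,v)$, substitute $Z=y-\ox$ in the second inequality of \eqref{sandwich}. It becomes
\[
\int\langle y,\mathrm d\Lambda\rangle+\lambda\int_0^Tl(s,\ox,v)\dd s+\langle\lambda\overline h_{x_0}^\top+\xi_1,a\rangle-\langle\xi,c-\oee\rangle\ge C_0 .
\]
By \eqref{yeq} and \eqref{dual},
\begin{equation}\label{dual2}
\int\langle y,\mathrm d\Lambda\rangle+\lambda\int_0^Tl(s,\ox,v)\dd s=-\langle\ox_0+a,\Pi([0,T])\rangle-\int_0^T\widetilde H(s,v(s))\dd s .
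\end{equation}
Since $a$ is arbitrary, \eqref{trans} follows.

Let $H^*(s)=\sup_{u\in U}\widetilde H(s,u)$ and $\sigma=\sup_{c\in F}\langle\xi,c-\oee\rangle\ge0$. If $(u_j)$ is dense in $U$, then $\max_{j\le N}\widetilde H(s,u_j)$ is attained by a control with finitely many values. These maxima are integrable and increase to $H^*(s)$ for almost every $s$. Monotone convergence gives
\begin{equation}\label{upper}
\int_0^TH^*\dd s+\sigma\le-\langle\ox_0,\Pi([0,T])\rangle-C_0 .
\end{equation}
In particular, $H^*\in L^1$ and $\sigma<\infty$.

\subsection{Proof of Theorem \ref{T2}: Maximum Condition and Exact Slackness}

Let $H^\eps(s)$ and $l^\eps(s)$ be the averages over $\tau\in(0,\eps)$ of $\widetilde H(s,\ou(s-\tau))$ and $l(s,\ox(s),\ou(s-\tau))$, respectively. Applying \eqref{dual} to $y^\eps$ gives \eqref{dual2} with $a=0$ and with $y^\eps$, $l^\eps$ and $H^\eps$. Combining this with \eqref{upper}, we get
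\begin{equation}\label{premaster}
\int_0^T(H^*-H^\eps)\dd s+\sigma\le\int\langle y^\eps,\mathrm d\Lambda\rangle+\lambda\int_0^Tl^\eps\dd s-C_0 .
\end{equation}

The space $U$ embeds isometrically in a separable Banach space, so continuity of translations gives $\|\rho(S_\tau\ou,\ou)\|_p\to0$. By Assumption \ref{A2}(i) and Vitali's theorem, $\int l^\eps\dd s\to\int\overline l\dd s$. Also $M_\eps\ox\to\ox$ in $L^p$, and $M_\eps\ox(T)\to\ox(T)$ by Lemma \ref{Lwell}(ii). By the first assertion of Lemma \ref{Lavg}, the right side of \eqref{premaster} therefore equals $\ell(M_\eps\ox)+o(1)$. The second assertion of that lemma gives
\[
\mathcal G(M_\eps\ox)=-\sum_i\int|G^i(t,M_\eps\ox)|\dd\mu_i+o(1).
\]
We arrive at
\begin{equation}\label{master}
\int_0^T(H^*-H^\eps)\dd s+\sigma+(\mathcal G-\ell)(M_\eps\ox)+\sum_i\int|G^i(t,M_\eps\ox)|\dd\mu_i\le o(1).
\end{equation}
All four terms on the left are nonnegative, so each tends to zero. The second gives $\sigma=0$, which completes the transversality condition. The fourth gives the first half of \eqref{exact}.

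By the first term, there are $\tau_j\downarrow0$ such that
\[
\int_0^T\big[H^*(s)-\widetilde H(s,\ou(s-\tau_j))\big]\dd s\to0 .
\]
Along a subsequence, $\ou(s-\tau_j)\to\ou(s)$ almost everywhere. Fatou's lemma and the continuity of $\widetilde H(s,\cdot)$ give $\widetilde H(s,\ou(s))=H^*(s)$ for almost every $s$. This is the maximum condition.

It remains to use the third term. Let $D_i^\eps=\gamma_i-G^i_x(\cdot,M_\eps\ox)^\top$, and let $\omega_G$ be a common modulus of continuity of the $G^i_x$. For $\eta>0$, evaluate $\mathcal G-\ell\ge0$ at $Y_i=M_\eps\ox+\eta D_i^\eps/|D_i^\eps|$, with $0/0=0$. This gives
\[
\eta\sum_i\int|D_i^\eps|\dd\mu_i\le(\mathcal G-\ell)(M_\eps\ox)+\eta\,\omega_G(\eta)\sum_i\mu_i([0,T]).
\]
Divide by $\eta$, let $\eps\downarrow0$, and then let $\eta\downarrow0$. This proves the second half of \eqref{exact}. The statement about regular times follows from Lemma \ref{Lwell}(ii), after passing to a subsequence that converges $\mu_i$-almost everywhere. \qed

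\appendix
\section*{Appendices}

\section{Preliminaries}

\begin{lemma}\label{LK}
\begin{enumerate}[(i)]
\item Let $\varphi\in\cK$. Then $\|\varphi\one_{|\varphi|>N}\|_*\to0$ as $N\to\infty$, and every measurable function dominated by $|\varphi|$ belongs to $\cK$. Moreover, $\|S_\tau\varphi-\varphi\|_*\to0$ as $\tau\downarrow0$. If the functions $\omega_j$ are uniformly bounded and tend to zero in measure, then $\|\omega_j\varphi\|_*\to0$.
\item Let $\phi$ be measurable on $\Delta$ and continuous in $t$ for almost every $s$, with $|\phi(t,s)|\le\varphi(s)$ for some $\varphi\in\cK$. Then $t\mapsto\one_{[0,t)}(\cdot)\,(t-\cdot)^{\alpha-1}\phi(t,\cdot)$ is continuous from $[0,T]$ to $L^1$.
\item If $0\le\varphi\in L^p$, then $M_\eps I\varphi=IM_\eps\varphi\le\alpha^{-1}I\varphi$ everywhere. If $\beta>0$ and $\alpha+\beta\ge1/p$, then $\eps^\beta\|M_\eps\varphi\|_*\to0$ as $\eps\downarrow0$.
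\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\varphi_0$ is bounded and $N\ge2\|\varphi_0\|_\infty$, then $|\varphi|\le2|\varphi-\varphi_0|$ on $\{|\varphi|>N\}$. This gives the first two claims. Since $\|S_\tau\varphi\|_*\le\|\varphi\|_*$, it suffices to prove the other two for bounded $\varphi$. In that case they hold in the $L^q$ norm for any finite $q>1/\alpha$, and $\|\cdot\|_*\le C\|\cdot\|_q$.

(ii) By (i), we may assume that $\varphi$ is bounded. If $t_j\to t$, the corresponding functions converge almost everywhere and are bounded in $L^r$ for $1<r<1/(1-\alpha)$. Vitali's theorem gives convergence in $L^1$.

(iii) Both $M_\eps I$ and $IM_\eps$ are convolution with
\[
j_\eps(t)=\frac{t^\alpha-(t-\eps)_+^\alpha}{\alpha\eps}\le\frac1\alpha\max\{t,\eps\}^{\alpha-1},\qquad t>0 .
\]
For $t>\eps$ the inequality follows from $(t-\eps)^\alpha\ge(t-\eps)t^{\alpha-1}$. This proves the first claim.

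Let $p'$ be the conjugate exponent of $p$. Then $\|j_\eps\|_{p'}$ is $O(\eps^{\alpha-1/p})$ if $\alpha p<1$, and $O(|\log\eps|)$ otherwise. Hence $\eps^\beta\|M_\eps\varphi\|_*\le C\|\varphi\|_p$ for small $\eps$. The left side tends to zero for bounded $\varphi$, and therefore for all $\varphi\in L^p$ by density.
\end{proof}

\begin{lemma}\label{Llin}
Let $\mathcal Bz(t)=\int_0^t(t-s)^{\alpha-1}B(t,s)z(s)\dd s$, where $B$ is measurable and $|B|\le K$.
\begin{enumerate}[(i)]
\item The operator $1-\mathcal B$ is invertible on $L^1$. If $B(\cdot,s)$ is continuous for almost every $s$, it is also invertible on $C([0,T];\R^n)$.
\item If $z,b\in L^1$ and $|z|\le|b|+KI|z|$ on a set of full measure, then $|z|\le|b|+CI|b|$ on the same set. Moreover, $I^2|b|\le CI|b|$ everywhere.
\end{enumerate}
The constants depend only on $K$, $\alpha$ and $T$.
\end{lemma}

\begin{proof}
The operator $I^j$ is convolution with $\Gamma(\alpha)^jt^{j\alpha-1}/\Gamma(j\alpha)$. Hence the kernels of $I^2$ and of $\sum_{j\ge1}K^jI^j$ are at most $Ct^{\alpha-1}$ on $(0,T]$. The Neumann series of $\mathcal B$ thus converges in the operator norms of $L^1$ and $L^\infty$. Under the continuity hypothesis, $\mathcal B$ preserves continuity by Lemma \ref{LK}(ii). This proves (i).

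For (ii), iteration gives $|z|\le\sum_{j<N}K^jI^j|b|+K^NI^N|z|$ on the given set. The last term tends to zero uniformly as $N\to\infty$.
\end{proof}

\section{Well-posedness and Estimates of the State Equation}\label{AppB}

\begin{proof}[Proof of Lemma \ref{Lwell}]
(i) The right side of \eqref{state} defines a map $\mathcal F$ on $L^1$ with $|\mathcal F^jx-\mathcal F^jx'|\le K^jI^j|x-x'|$. A power of $\mathcal F$ is therefore a contraction, and there is a unique solution in $L^1$. It satisfies
\[
|x|\le|x_0|+\|K_0\|_*+KI|u|+KI|x| .
\]
Lemma \ref{Llin}(ii) gives $|x|\le C(1+|x_0|+I|u|)$ almost everywhere, so $x\in L^p$. Applying $I$ gives the same bound for $I|x|$ at every time. Thus the integral in \eqref{state} converges absolutely on $R_u$, and the stated bound holds there.

(ii) Let $t\in R_u$ and $V=K_0+K|x|+K|u|$, so that $IV(t)<\infty$. Let $x^N$ be the right side of \eqref{state} with the integration restricted to $\{V\le N\}$. It is continuous by Lemma \ref{LK}(ii), and $|x-x^N|\le I[V\one_{V>N}]$ on $R_u$. By Lemma \ref{LK}(iii),
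\[
\limsup_{\eps\downarrow0}\frac1\eps\int_0^\eps|x(t-\tau)-x(t)|\dd\tau\le(1+\alpha^{-1})\,I[V\one_{V>N}](t).
\]
The right side tends to zero as $N\to\infty$.

(iii) If $\alpha p>1$, then $|u|\in\cK$. Every time is regular, $x$ is bounded by (i), and Lemma \ref{LK}(ii) shows that $x$ is continuous.

If $2\alpha p>1$ or $\alpha\ge1/2$, then $t^{2\alpha-1}\in L^{p'}$. Hence $\|I\varphi\|_*\le\sup I^2|\varphi|\le C\|\varphi\|_p$. Since $I$ preserves $L^\infty$, which is dense in $L^p$, it maps $L^p$ into $\cK$. Now (i) and Lemma \ref{LK}(i) give $x\in\cK$.
\end{proof}

\end{document}
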